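# A Pricing Problem with Finite Inventory: The Minimax Regret for Every Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract** A seller holds a finite stock and faces Poisson demand whose dependence on price is unknown. Avramidis (2020) bounds by $O((\log n/n)^{1/4})$ the worst-case regret of a two-stage policy in a market of size $n$, assuming that the purchase probability and its inverse are Lipschitz. We determine the minimax regret of policies that plan their prices in $K$ stages, for every $K\ge2$. For regular demand it is of exact order $n^{-\alpha_K}$, where
$$\alpha_K=\frac{1-(2/3)^{K-1}}{2-(2/3)^{K-1}},$$
and the constants depend on neither $n$ nor $K$. Thus two stages give $n^{-1/4}$, three give $n^{-5/14}$, and $\log_{3/2}\log n+O(1)$ stages are necessary and sufficient for the optimal order $n^{-1/2}$. The upper bound uses sales data only and needs no Lipschitz, smoothness or strong concavity condition. The lower bound holds even if arrivals are observed and their rate is known. For Lipschitz demand without regularity, we find the exact order for each fixed $K$.

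**Keywords** dynamic pricing · limited adaptivity · regular demand · minimax regret

**Mathematics Subject Classification (2020)** 90B05 · 93E35 · 62C20 · 62L05

## 1 Introduction

### 1.1 Background

A seller who does not know the demand function must learn it by posting prices, and these experiments use up both time and stock. Performance is measured by the *regret*, the fraction of revenue lost against the full-information benchmark of Gallego and van Ryzin (1994).

The policies of Besbes and Zeevi (2009) and Avramidis (2020) have two stages: a list of test prices fixed in advance, followed by one price computed from the data. This is convenient, because the data are reviewed only once. Theorems 1 and 2 of Avramidis (2020) bound the regret by $O((\log n/n)^{1/4})$, with and without arrival data. The lower bound of Besbes and Zeevi (2009) is $\Omega(n^{-1/2})$. We explain this gap by finding what each further review of the data is worth.

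### 1.2 Overview of the Main Contributions

1. We give a $K$-stage policy with regret at most $Cn^{-\alpha_K}$ for bounded regular demand, for all $n\ge1$ and $K\ge2$ (Theorem 1). For $K=2$ this removes the logarithm and both Lipschitz conditions from the theorems of Avramidis (2020). For $K\ge3$ it also improves the exponent. The policy uses no constant of the demand class.
2. We prove a matching lower bound, uniformly in $K$, for policies whose stage lengths may depend on the data (Theorem 2). It follows that arrival data improve the minimax regret by at most a constant factor.
3. Regularity is implicit in Avramidis (2020); see Example 1. If only the Lipschitz conditions are kept, the minimax regret for fixed $K$ has order $(\log n/n)^{\theta_K}$, where $\theta_K=(3^{K-1}-1)/(3^K-1)$ (Theorem 3).

| $K$ | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|
| $\alpha_K$ | 1/4 | 5/14 | 19/46 | 65/146 | 1/2 |
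| $\theta_K$ | 1/4 | 4/13 | 13/40 | 40/121 | 1/3 |

### 1.3 Related Literature

Under differentiability and curvature conditions, Wang et al. (2014) obtain regret $O(n^{-1/2}(\log n)^{4.5})$, and Lei et al. (2014) obtain $O(n^{-1/2})$. In discrete time and without such conditions, Babaioff et al. (2015) and Badanidiyuru et al. (2018) obtain $n^{-1/3}$ up to logarithms. The former also obtain $n^{-1/2}\log n$ for smooth concave revenue and scarce stock, with a distribution-dependent constant. Singla and Wang (2024) obtain $n^{-1/2}\log n$ for regular demand with unlimited stock. In all these policies the number of data reviews grows with $n$. On our class, three stages already improve on $n^{-1/3}$.

Limited adaptivity was studied for finitely many actions by Perchet et al. (2016) and Gao et al. (2019), and with resource constraints by Simchi-Levi et al. (2019). For Lipschitz bandits without inventory, the exponent $\theta_K$ appears in Feng et al. (2022) and Lyu and Huang (2026), with logarithmic gaps. Feng et al. (2022) and Liu et al. (2024) reach square-root regret, up to logarithms, in $O(\log\log n)$ batches under growth conditions on the reward.

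The closest antecedent of Theorems 1 and 2 is Duchi et al. (2018). They study the final error of batched convex optimization, where experiments are free. The ratio $2/3$ and the idea of nested hard instances occur in their work. Carpentier et al. (2026) remove the logarithms from the final error of fully sequential convex optimization in one dimension. In our problem experiments cost revenue, stock is finite, and revenue need be neither concave nor continuous in the price.

We also borrow several devices. The capped revenue function is from Babaioff et al. (2015). Our three-point search is related to those of Agarwal et al. (2011) and Cai et al. (2024). We compare several confidence levels in the manner of Lepski (1990). Our lower bounds perturb a flat revenue curve, as in Kleinberg and Leighton (2003), and examine the first unusually long stage, as in Gao et al. (2019). The policy of Theorem 3 adapts the balanced exploration of Badanidiyuru et al. (2018).

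*The Remainder of this Paper.* Section 2 states the problem and Section 3 the policy. Section 4 analyzes one stage, and Section 5 proves the regret bounds. Section 6 concludes. Auxiliary lemmas are in Section 7.

## 2 Problem Formulation and Background

*Model of Demand and Basic Assumptions.* Prices lie in $[\underline p,\overline p]$, where $0<\underline p<\overline p$; an additional price $p_\infty$ stops sales. In the market of size $n$, the stock is $nx$ for a positive integer $x$. Customers arrive during $[0,T]$ as a Poisson process of rate $n\lambda$. At price $p$ each buys one unit, independently, with probability $q(p)$. Put $\Lambda:=\lambda q$.

**Assumption 1** (The class $\mathcal C$.)

(a) *$\Lambda$ is nonincreasing and left-continuous, $\Lambda\le\overline\Lambda$, and $\max_p p\Lambda(p)\ge\underline r>0$.*

(b) *(Regularity.) $1/\Lambda$ is convex, where $1/0:=\infty$.*

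For continuous, strictly decreasing $\Lambda$, part (b) is the standard requirement that revenue be concave in the demand rate (Lemma 1; see also Ewerhart 2013). So $\mathcal C$ contains the class of Besbes and Zeevi (2009).

**Assumption 2** (The class $\mathcal D$ of Avramidis 2020.) *For given positive constants, $\underline\lambda\le\lambda\le\overline\lambda$, $\max_p pq(p)\ge m_a$, and $q$ is nonincreasing with $\underline M|p-p'|\le|q(p)-q(p')|\le\overline M|p-p'|$.*

Let $\mathcal D_{\rm reg}$ consist of the regular members of $\mathcal D$. It lies in $\mathcal C$ with $\overline\Lambda=\overline\lambda$ and $\underline r=\underline\lambda m_a$.

*Pricing Problem.* A *$K$-stage policy* has review times $0=t_0\le t_1\le\dots\le t_K=T$. At $t_{k-1}$ the seller fixes $t_k$ and the whole price path on $[t_{k-1},t_k)$. This choice may use all earlier arrivals and sales, and an independent random seed. Sales cease if the stock runs out. The expected revenue of a policy $\pi$ is $J_n^\pi$.

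*Full-Information Deterministic Relaxation.* Let $J^D$ be the supremum of $\int_0^Tp_t\Lambda(p_t)\,dt$ over deterministic paths with $\int_0^T\Lambda(p_t)\,dt\le x$. The *loss* of $\pi$ is $nJ^D-J_n^\pi$, and its *regret* is the loss divided by $nJ^D$. For a class $\mathcal A$, put
$$\mathcal R_{n,K}(\mathcal A):=\inf_{K\text{-stage }\pi}\ \sup_{\mathcal A}\Big(1-\frac{J_n^\pi}{nJ^D}\Big).$$

From now on we rescale time so that the horizon and the stock both equal $H:=nx$. The demand rate becomes $\mu(p):=T\Lambda(p)/x$, and its upper bound over the class is denoted $\overline\mu$. Define
$$g(p):=p\min\{\mu(p),1\},\qquad g^*:=\max_p g(p).$$
On $\mathcal C$ we have $nJ^D=Hg^*$ (Lemma 2) and $g^*\ge\min\{\underline p,T\underline r/x\}$.

We analyze each policy in the system where demand continues after a stock-out and only the first $H$ sales earn revenue. Plans after a stock-out, if otherwise undefined, are arbitrary. This does not change $J_n^\pi$.

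*Example 1.* The version of Avramidis (2020) cited here does not list regularity as an assumption. It does, however, place $\mathcal D$ inside the class of Besbes and Zeevi (2009) and use their single-price solution of the relaxation. Some such condition is needed. Take $T=1$, $x=3$, $\lambda=5$, and let $q$ interpolate $(1,1)$, $(1.1,0.3)$ and $(3,0.2)$ linearly. Then $g^*\le1.1$, so one price posted after a learning time $o(H)$ earns at most $1.1H+o(H)$. Equal use of the prices $1$ and $3$ shows that $nJ^D\ge4H/3$. We therefore read Theorem 1 of that paper as a statement about $\mathcal D_{\rm reg}$, and treat all of $\mathcal D$ in §5.3.

*Notation.* The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\underline p,\overline p,x,T$ and the class. In §5.3 alone they may also depend on $K$. The length of an interval $I$ is $|I|$.

## 3 Estimation and Pricing Methods

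We work with reciprocal prices. Put $Y:=[1/\overline p,\,2/\underline p]$ and $\rho:=2\overline p/\underline p>2$. For $y\in Y$ let
$$p(y):=\max\{1/y,\underline p\},\qquad f(y):=\frac{\min\{\mu(p(y)),1\}}{\overline p\,y}\in[0,1].$$
On $\mathcal C$, the function $f$ is upper semicontinuous and attains its maximum $f^*=g^*/\overline p$ at some $y^*\le1/\underline p$. It has two further properties.

**P1.** $yf(y)$ is nondecreasing. Hence $f(y')\ge f(y)y/y'\ge f(y)/\rho$ whenever $y'\ge y$.

**P2.** $1/f$ is convex. Hence $f(y')\ge\min\{f(y),f(y'')\}$ whenever $y\le y'\le y''$.

To verify P2, note that $\psi(p):=\max\{1/\mu(\max\{p,\underline p\}),1\}$ is convex, and that $1/f(y)=\overline p\,y\,\psi(1/y)$ is a perspective of $\psi$.

Define the gap, its average over an interval, and its level sets by
$$\Delta:=f^*-f,\qquad \overline\Delta(I):=\frac1{|I|}\int_I\Delta,\qquad S(t):=\{y\in Y:\Delta(y)\le t\}.$$
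Each $S(t)$ is a closed interval containing $y^*$. Moreover,
$$g^*-g(p(y))\le\overline p\,\Delta(y).\tag{1}$$

To *test* $y$ for a time $d$ is to post $p(y)$ for that time. If $\xi$ units are demanded, the *reading* is $\min\{\xi/d,1\}/(\overline p y)$. Its *error* is its distance from $f(y)$, and the *cost* of the test is $d\,\Delta(y)$.

The following method takes one stage. It tests many points but afterwards consults only a few readings at each resolution.

**Method S$(I,\sigma,L,\beta)$.** The inputs are $I=[u,v]\subseteq Y$, an accuracy $\sigma>0$, an integer $L\ge2$, and $\beta\ge1$. Put
$$\sigma_\ell:=\sigma(3/2)^{(\ell-L)^+},\qquad \overline L:=\min\{\ell\ge L:\sigma_\ell\ge1\}.$$

*Step 1. Testing.* For each level $\ell=1,\dots,\overline L$, test every point of $G_\ell:=\{u+i2^{-\ell}|I|:0<i<2^\ell\}$ twice, each time for
$$d_\ell:=3(\beta+|\ell-L|)/\sigma_\ell^2.$$
This gives a first and a second level-$\ell$ reading at each point. The remaining steps only process these data.

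*Step 2. Reference point.* Let $y_1$ be the midpoint of $I$. For $\ell=2,\dots,L$, consult the first level-$\ell$ readings at $y_{\ell-1}$ and $y_{\ell-1}\pm2^{-\ell}|I|$. Let $y_\ell$ be the rightmost of these points whose reading is within $2\sigma$ of the highest of the three. Let $V$ be the highest reading consulted in this step, and $\widehat y$ its location.

*Step 3. New interval.* Start from $[A_0,A_0']=I$. For $\ell=1,\dots,\overline L$, consult the second level-$\ell$ reading at the midpoint of $[A_{\ell-1},A'_{\ell-1}]$. If the midpoint is less than $\widehat y$ and the reading is less than $V-3\sigma_\ell$, let $[A_\ell,A_\ell']$ be the right half. Otherwise let it be the left half. Put $A:=A_{\overline L}$. Obtain $B$ by the mirror-image bisection, so that $A<\widehat y<B$.

The outputs are $I':=[A,B]$, $\widehat y$ and $V$.

Roughly, reducing the average gap from $\epsilon$ to $\epsilon'$ takes $\epsilon/\epsilon'$ tests of length $\epsilon'^{-2}$, at a total cost $\epsilon^2/\epsilon'^3$. This suggests the parameters
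$$\Gamma:=H^{1-\alpha_K},\qquad a_k:=\Gamma^{(2/3)^k},\qquad\epsilon_k:=2^{K-k}a_k/\Gamma\qquad(0\le k<K).\tag{2}$$
Then $\Gamma\ge\sqrt H$ and $a_{K-1}=\Gamma^2/H$, and
$$\epsilon_0\ge1,\qquad\epsilon_k\le\frac{\epsilon_{k-1}}2,\qquad\frac{\epsilon_{k-1}^2}{\epsilon_k^3}=4\cdot2^{k-K}\Gamma,\qquad\epsilon_{K-1}=\frac{2\Gamma}H.\tag{3}$$

A single sequence of such reductions would need a polynomially small failure probability, which costs a logarithm. We instead run several *tracks*. Higher tracks are coarser and more reliable, and they serve to retire lower tracks that have failed.

**ALGORITHM MS$(K)$.**

*Step 1. Initialization.* Put $L_k:=\lceil\log_2(336\rho^2\epsilon_{k-1}/\epsilon_k)\rceil$ and $\overline j:=\min\{j\ge0:2^j\epsilon_{K-1}\ge1\}$. Tracks $j=0,\dots,\overline j$ start active, with $I_{j,0}:=Y$.

*Step 2. Learning.* In stage $k=1,\dots,K-1$:

(a) For each active track $j$ in turn, run Method S$(I_{j,k-1},\,2^j\epsilon_k,\,L_k,\,j+K-k)$. Call the outputs $I_{j,k}$, $\widehat y_{j,k}$ and $V_{j,k}$.

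(b) Retire track $j$ if $|I_{j,k}|<2^{1-L_k}|I_{j,k-1}|$, or if some track $i>j$ that ran in this stage has $V_{i,k}-V_{j,k}>14\rho\,2^i\epsilon_k$.

*Step 3. Pricing.* For the remaining time post $p(\widehat y_{j,K-1})$, where $j$ is the lowest active track. The proof of Theorem 1 shows that one exists.

The algorithm is cut off if time or stock runs out. All tests of a stage are fixed when the stage begins, so this is a $K$-stage policy.

## 4 Results on Estimation

Fix a model in $\mathcal C$ and one call of Method S. Let $Z$ be the largest ratio of error to $\sigma_\ell$ among the readings consulted, where $\ell$ is the level of the reading.

**Proposition 1** (Cost and Reliability.)

(a) *The total cost of the tests is at most $504\,\beta\,2^L\sigma^{-2}\,\overline\Delta(I)$.*

(b) *For $z\ge1$, $\mathbb P(Z>z)\le22e^{-\beta z^2}$.*

*Proof of Proposition 1.* (a) Assign to each $y\in G_\ell$ the adjacent grid cell on its left if $y<y^*$, and on its right otherwise. These cells are distinct, and by P2 the gap is at least $\Delta(y)$ on the cell assigned to $y$. Hence $\sum_{y\in G_\ell}\Delta(y)\le2^\ell\overline\Delta(I)$. It remains to note that
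$$\sum_\ell2\cdot2^\ell d_\ell\le\frac{6\cdot2^L}{\sigma^2}\Big[\sum_{i\ge1}2^{-i}(\beta+i)+\sum_{i\ge0}(8/9)^i(\beta+i)\Big]=\frac{6\cdot2^L}{\sigma^2}(10\beta+74).$$

(b) The readings are independent. Reveal the first readings level by level, and then the second readings level by level. The locations consulted in each group are determined by the earlier groups. At most five readings are consulted per level, so Lemma 3 gives
$$\mathbb P(Z>z)\le10\sum_\ell e^{-z^2(\beta+|\ell-L|)}\le22e^{-\beta z^2}.\qquad\square$$

The gap may be large near the ends of $I'$, because $f$ can fall arbitrarily steeply. The levels above $L$ keep its average small nonetheless.

**Proposition 2** (Quality of the Output.)

(a) *If $z\ge1$, $Z\le z$ and $|I'|\ge2^{1-L}|I|$, then*
$$\max\{\Delta(\widehat y),\overline\Delta(I')\}\le(f^*-V)^++16z\sigma.$$

(b) *If $Z\le1$, $S(\sigma)\subseteq I$ and $|S(\sigma)|\ge2^{1-L}|I|$, then $S(\sigma)\subseteq I'$ and $V\ge f^*-13\rho\sigma$.*

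*Proof of Proposition 2.* *Proof of part (a).* Put $\delta:=(f^*-V)^+$. We have $f(\widehat y)\ge V-z\sigma$, which bounds $\Delta(\widehat y)$. We claim that for every $\ell\ge L$,
$$\Delta(y)\le\delta+4z\sigma_\ell\quad\text{whenever }A+2^{-\ell}|I|\le y<\widehat y.\tag{4}$$
This is trivial for $\ell>\overline L$, since then $\sigma_\ell\ge1$. Otherwise $A_\ell'=A_\ell+2^{-\ell}|I|\le y<\widehat y<v$. So $A_\ell'$ was a midpoint at some level $\ell'\le\ell$, and its reading was at least $V-3\sigma_{\ell'}$. Thus $f(A_\ell')\ge V-4z\sigma_\ell$, and P2 on $[A_\ell',\widehat y]$ gives (4).

Apply (4) with $\ell=L$ where $y-A\ge2^{-L}|I|$. Apply it with $\ell>L$ where $2^{-\ell}|I|\le y-A<2^{1-\ell}|I|$. This gives
$$\int_A^{\widehat y}\Delta\le(\delta+4z\sigma)(\widehat y-A)+4z\sigma2^{-L}|I|\sum_{i\ge1}(3/4)^i.$$
The last term is at most $6z\sigma|I'|$. Adding the symmetric bound on $[\widehat y,B]$ proves (a).

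*Proof of part (b).* If $A\ne u$, then $A$ had a reading below $V-3\sigma_\ell$ for some $\ell$. Hence $f(A)<f(\widehat y)-\sigma$. By P2, every $y\le A$ has $f(y)\le f(A)<f^*-\sigma$. The same argument applies at $B$, so $S(\sigma)\subseteq I'$.

Let $y^\circ$ be the midpoint of $S(\sigma)$. If $|y^\circ-y_L|\le2^{-L}|I|$, then $y_L\in S(\sigma)$ and $V\ge f^*-2\sigma$.

Otherwise, let $\ell\ge2$ be the first level at which $|y^\circ-y_\ell|>s:=2^{-\ell}|I|$. Then $|y^\circ-y_{\ell-1}|\le2s$ and $|y^\circ-y_\ell|\le3s$. Let $y'=y_\ell\pm s$ be the neighbor of $y_\ell$ in the direction of $y^\circ$. It lies strictly between $y_\ell$ and $y^\circ$, so $|y'-y_{\ell-1}|<2s$. Hence $y'$ is one of the three points consulted at level $\ell$.

*Case 1: $y^\circ>y_\ell$.* By the choice of $y_\ell$, the reading at $y'$ is more than $2\sigma$ below the reading at some $y''\le y_\ell$. So $f(y')<f(y'')$. Since $y''<y'<y^\circ$, P2 gives $f(y')\ge f(y^\circ)$. Thus $V\ge f^*-2\sigma$.

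*Case 2: $y^\circ<y_\ell$.* By the choice of $y_\ell$, we have $f(y')-f(y_\ell)\le4\sigma$. We claim that $f(y^\circ)-f(y_\ell)\le12\rho\sigma$, and may assume that the left side is positive. By P1, both $f(y')$ and $f(y_\ell)$ are at least $f(y^\circ)/\rho>0$. The point $y'$ is at least a third of the way from $y_\ell$ to $y^\circ$, so P2 gives
$$\frac1{f(y_\ell)}-\frac1{f(y')}\ge\frac13\Big(\frac1{f(y_\ell)}-\frac1{f(y^\circ)}\Big).$$
Rearranging,
$$f(y^\circ)-f(y_\ell)\le3\,\frac{f(y^\circ)}{f(y')}\,\big(f(y')-f(y_\ell)\big)\le12\rho\sigma.$$
Therefore $V\ge f(y_\ell)-\sigma\ge f^*-(12\rho+2)\sigma\ge f^*-13\rho\sigma$. $\square$

## 5 Results on Pricing

### 5.1 Regret Upper Bound for Regular Demand (the Class $\mathcal C$)

**Theorem 1** *There is a constant $C$ such that, for all $n\ge1$ and $K\ge2$, the policy $\pi$ given by Algorithm MS$(K)$ satisfies*
$$\inf_{\mathcal C}\frac{J_n^\pi}{nJ^D}\ge1-Cn^{-\alpha_K}.$$

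*Proof of Theorem 1.* Let all learning stages run to completion, beyond time $H$ if necessary, and let the pricing stage last for a time $H$. Count that stage as one more test, and let $W$ be the total cost of all tests. Costs are nonnegative, so (1) and Lemma 2 give
$$nJ^D-J_n^\pi\le C\big(\mathbb EW+\sqrt H\big).\tag{5}$$

*Step 1. A random reliability level.* Let $Z_j$ be the largest value of $Z$ among the calls made by track $j$. Apply Proposition 1(b) conditionally on the past and sum over stages:
$$\mathbb P(Z_j>z)\le35e^{-(j+1)z^2},\qquad z\ge1.$$
Define
$$j_0:=\min\{i\ge0:\ Z_j\le2^{(i-j)^+}\text{ for every track }j\}.$$
Every error is at most $1\le2^{\overline j}\epsilon_{K-1}$, so $j_0\le\overline j$. Since $(j+1)4^{i-j}\ge i+1$ for $j<i$,
$$\mathbb P(j_0>i)\le35\Big[ie^{-(i+1)}+\sum_{j\ge i}e^{-(j+1)}\Big]\le35(i+2)e^{-(i+1)}.$$
As $2<e$, it follows that $\mathbb E2^{j_0}\le C$.

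*Step 2. Tracks $j\ge j_0$.* We show by induction on $k$ that these tracks stay active and satisfy
$$S(2^j\epsilon_k)\subseteq I_{j,k},\qquad\overline\Delta(I_{j,k})\le21\rho\,2^j\epsilon_k.\tag{6}$$
This holds for $k=0$. Assume it for $k-1$, and put $I=I_{j,k-1}$, $\sigma=2^j\epsilon_k$ and $t=42\rho\,2^j\epsilon_{k-1}$. Then $S(\sigma)\subseteq I$, and Markov's inequality gives $|S(t)|\ge|I|/2$. By Lemma 4,
$$|S(\sigma)|\ge\frac{\sigma|I|}{4\rho t}=\frac{\epsilon_k|I|}{168\rho^2\epsilon_{k-1}}\ge2^{1-L_k}|I|.$$
Since $Z_j\le1$, Proposition 2(b) gives the inclusion in (6), and also
$$V_{j,k}\ge f^*-13\rho\,2^j\epsilon_k.\tag{7}$$
In particular $|I_{j,k}|\ge2^{1-L_k}|I|$. Proposition 2(a) now bounds both $\overline\Delta(I_{j,k})$ and $\Delta(\widehat y_{j,k})$ by $(13\rho+16)\sigma\le21\rho\sigma$. Finally, every $i>j$ has $V_{i,k}\le f^*+2^i\epsilon_k$. Together with (7), this shows that track $j$ is not retired.

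*Step 3. Tracks $j<j_0$.* Suppose such a track survives stage $k$. It passed the comparison with track $j_0$, so (7) gives $f^*-V_{j,k}\le27\rho\,2^{j_0}\epsilon_k$. It also passed the length check, so Proposition 2(a) applies with $z=2^{j_0-j}$. Combining this with Step 2, every track that survives stage $k$ satisfies
$$\max\{\Delta(\widehat y_{j,k}),\overline\Delta(I_{j,k})\}\le35\rho\,2^{\max\{j,j_0\}}\epsilon_k.\tag{8}$$
The bound on $\overline\Delta$ also holds for $k=0$.

*Step 4. Summation.* By Proposition 1(a), (8) and (3), the cost of track $j$ in stage $k$ is at most
$$C(j+K-k)\,\frac{\epsilon_{k-1}}{\epsilon_k}\cdot\frac{2^{j+j_0}\epsilon_{k-1}}{4^j\epsilon_k^2}\le C\,2^{j_0}\,\Gamma\,\frac{j+K-k}{2^{\,j+K-k}}.$$
The last fraction has a bounded sum over $j\ge0$ and $k<K$. The lowest surviving track is at most $j_0$, so the pricing stage costs at most $35\rho\,2^{j_0}\epsilon_{K-1}H=70\rho\,2^{j_0}\Gamma$.

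Hence $\mathbb EW\le C\Gamma$. By (5), the regret is at most $C\Gamma/(Hg^*)\le Cn^{-\alpha_K}$. $\square$

### 5.2 A Matching Lower Bound

A lower bound requires a nondegenerate class. For example, if demand at $\overline p$ exceeds the stock for every member, there is nothing to learn.

**Condition 1** *There are $\lambda_0\in[\underline\lambda,\overline\lambda]$ and $r_0\in[m_a,\underline p)$ such that*
$$\underline M<r_0/\overline p^{\,2},\qquad r_0/\underline p^{\,2}<\overline M,\qquad\lambda_0r_0/\underline p<x/T.$$

For any price range, stock, horizon and arrival rates, this holds once $m_a$ and $\underline M$ are small enough.

**Theorem 2** *Under Condition 1 there is $c>0$ such that $\mathcal R_{n,K}(\mathcal D_{\rm reg})\ge cn^{-\alpha_K}$ for all $n\ge1$ and $K\ge2$. This remains true if the seller knows that $\lambda=\lambda_0$.*

We first record facts used in both lower bounds. Put $q_0(p):=r_0/p$. We consider functions $q\ge q_0$ for which $q-q_0$ has supremum norm and Lipschitz constant $O(\eta)$, where $\eta>0$ is a small constant. Constants $C$ below do not depend on $\eta$.

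For small $\eta$, Condition 1 ensures that $(\lambda_0,q)\in\mathcal D$, that $q$ is bounded away from $0$ and $1$, and that $\mu<1$. The stock constraint in the relaxation is then slack, so
$$nJ^D-J_n^\pi\ge c\,\mathbb E\int_0^H\Big[\max_p pq(p)-p_tq(p_t)\Big]dt.\tag{9}$$

Along a fixed price path, arrivals and purchases form a marked Poisson process. For two such functions $q,q'$, the likelihood ratio of $q$ to $q'$ has second moment $e^{\chi}$ under $q'$, where
$$\chi=\frac{T\lambda_0}x\int\frac{(q-q')^2}{q'(1-q')}(p_t)\,dt\le C\int(q-q')^2(p_t)\,dt.\tag{10}$$
By Jensen's inequality, the Kullback–Leibler divergence is at most $\chi$.

*Proof of Theorem 2.* Since $nJ^D\le\overline pH$, it suffices to find a model with loss at least $c\Gamma$. In Steps 1–3 assume $\Gamma\ge96\sqrt H$.

*Step 1. A random demand function.* With $a_k$ as in (2), define
$$h_k:=\eta\,2^{k-K}a_{k-1}/\Gamma\quad(1\le k\le K),\qquad N_k:=\Big\lfloor\frac{h_k}{6h_{k+1}}\Big\rfloor\quad(k<K),\qquad N_K:=8.$$
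For $k<K$ we have $h_k/h_{k+1}=a_{k-1}^{1/3}/2\ge a_{K-1}^{1/2}/2\ge48$, so $N_k\ge8$. Also,
$$h_1\le\eta,\qquad h_K=\eta\Gamma/H,\qquad h_{k+1}^3/h_k^2=8\eta\,2^{k-K}/\Gamma.\tag{11}$$

Let $I_0:=[1/\overline p,1/\underline p]$. Divide the middle third of $I_{k-1}$ into $N_k$ equal intervals, and let $I_k$ be the one with index $\omega_k$. The indices $\omega_1,\dots,\omega_K$ are independent and uniform. Let $\phi_k$ be the trapezoid that equals $1$ on $I_k$, falls linearly to $0$ at the ends of $I_{k-1}$, and vanishes elsewhere. Put
$$F_k:=\sum_{i\le k}h_i\phi_i,\qquad q_k(p):=\frac{r_0}{p\,[1-F_k(1/p)]}.$$

For $i\le k$, the slopes of $F_k$ on $I_{i-1}\setminus I_i$ have magnitude between $3h_i/(2|I_{i-1}|)$ and $3h_i/|I_{i-1}|$. Moreover,
$$\frac{3h_{i+1}}{|I_i|}=\frac{9N_ih_{i+1}}{|I_{i-1}|}\le\frac{3h_i}{2|I_{i-1}|}.$$
So $F_k$ is concave on $I_0$, and its perspective $pF_k(1/p)$ is concave too. Hence $1/q_k$ is convex. The size and the slopes of $F_k$ are $O(\eta)$, so $(\lambda_0,q_k)\in\mathcal D_{\rm reg}$.

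The true model is $q_K$. For $k<K$,
$$|q_K(p)-q_k(p)|\le Ch_{k+1}\mathbb 1_{[1/p\in I_k]}.\tag{12}$$
For every $k$, the integrand in (9) is at least $r_0h_k[1-\phi_k(1/p_t)]$, where $\phi_k:=0$ at the price $p_\infty$.

*Step 2. The first long stage.* Put $m_k:=\eta\Gamma/(2h_k)$. Then $m_K=H/2$ and $m_k\le m_{k+1}/48$, so $\sum_km_k<H$. Hence there is a first stage $\nu$ whose length exceeds $m_\nu$. Let $X\in[0,1]$ be the time average of $1-\phi_\nu(1/p_t)$ over that stage.

Let $P$ be the joint law of $\omega$, the seed and the data. By (9), the loss averaged over $\omega$ is at least
$$c\,\mathbb E_P[h_\nu m_\nu X]=\tfrac12c\,\eta\,\Gamma\,\mathbb E_PX.\tag{13}$$

*Step 3. Change of measure.* Let $Q$ be the law under which customers in stage $k$ buy according to $q_k$. Under $Q$, the index $\omega_k$ is independent of the collection consisting of $\omega_1,\dots,\omega_{k-1}$, the seed, and the data of earlier stages. That collection determines the price path of stage $k$ and the events $\{\nu=k\}$ and $\{\nu>k\}$.

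Condition on this collection and fix $y\in I_{k-1}$. A uniform point of the random interval $I_k$ is uniform on the middle third of $I_{k-1}$. Its mean distance from $y$ is therefore at least $|I_{k-1}|/12$. Since $|I_k|\le|I_{k-1}|/24$,
$$\mathbb E[1-\phi_k(y)]\ge\frac{\mathbb E\,{\rm dist}(y,I_k)}{|I_{k-1}|}\ge\frac1{24}.$$
For $y\notin I_{k-1}$ we have $\phi_k(y)=0$. Hence $\mathbb E_QX\ge1/24$.

Now restrict $P$ and $Q$ to $\omega$, the seed, and the data of stages before $\nu$. These determine $X$. On $\{\nu>k\}$, the conditional $Q$-expectation of the time spent with $1/p_t\in I_k$ during stage $k$ is at most $2m_k/N_k$. The chain rule and (10)–(12) give
$${\rm KL}(Q\|P)\le C\sum_{k<K}\frac{h_{k+1}^2m_k}{N_k}\le C\eta\Gamma\sum_{k<K}\frac{h_{k+1}^3}{h_k^2}\le C\eta^2.$$
For $\eta$ small, independently of $n$ and $K$, Pinsker's inequality yields $\mathbb E_PX\ge1/48$. By (13), some $\omega$ has loss at least $c\Gamma$.

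*Step 4. The case $\Gamma<96\sqrt H$.* Use one level only, with $N_1=8$ and $h_1=\eta/\sqrt H$. Let $P$ use $q_1$ and $Q$ use $q_0$ throughout, and let $X$ be the average of $1-\phi_1(1/p_t)$ over $[0,H]$. As before, $\mathbb E_QX\ge1/24$ and ${\rm KL}(Q\|P)\le CHh_1^2=C\eta^2$. The average loss is thus at least a constant times $h_1H\ge\eta\Gamma/96$. $\square$

**Corollary 1** *Under Condition 1, both $\mathcal R_{n,K}(\mathcal D_{\rm reg})$ and $\mathcal R_{n,K}(\mathcal C)$ are of order $n^{-\alpha_K}$, uniformly in $n$ and $K\ge2$, for any class $\mathcal C\supseteq\mathcal D_{\rm reg}$ as in Assumption 1. Regret $O(n^{-1/2})$ is attainable with $K_n$ stages if and only if $K_n\ge\log_{3/2}\log n-O(1)$.*

*Proof of Corollary 1.* The first claim combines Theorems 1 and 2. With $\vartheta=(2/3)^{K_n-1}$, we have $n^{1/2-\alpha_{K_n}}=n^{\vartheta/(4-2\vartheta)}$. This is bounded exactly when $\vartheta\log n$ is bounded. $\square$

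### 5.3 Avramidis (2020) Revisited: the Class $\mathcal D$ without Regularity

**Theorem 3** *Fix $K\ge2$. For all sufficiently large $n$,*
$$\mathcal R_{n,K}(\mathcal D)\le C(\log n/n)^{\theta_K}.$$
*Under Condition 1, the reverse inequality holds with a constant $c>0$.*

For $K=2$, the rate in Avramidis (2020) is therefore exact when regularity is dropped, provided the last stage may use several prices.

*Proof of Theorem 3.* For $0\le k\le K$, now put
$$b_k:=(H/\log H)^{(1-3^{-k})/(1-3^{-K})},\qquad m_k:=b_k\log H.$$
Then $b_0=1$, $m_K=H$, and for $k\ge1$,
$$m_kb_{k-1}^{-1/3}=m_1=H(\log H/H)^{\theta_K}.\tag{14}$$
Since $cH\le Hg^*\le nJ^D\le\overline pH$, we must show that the minimax loss has order $m_1$.

*Upper bound.* A *mixture* is a sub-probability measure $w$ on $[\underline p,\overline p]$. It is played by dividing time in proportion to its masses, with the remainder spent at $p_\infty$. Define the concave functional
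$$U(w):=\int p\mu\,dw-\overline p\Big(\int\mu\,dw-1\Big)^+.$$
If $D$ is cumulative demand, revenue is at least $\int p_t\,dD_t-\overline p(D_H-H)^+$. Also, $D_H-\int\mu(p_t)\,dt$ has second moment at most $\overline\mu H$. So if stage $k$ has length $\tau_k$ and plays $w_k$, concavity gives
$$J_n^\pi\ge\mathbb E\sum_k\tau_kU(w_k)-C\sqrt H.\tag{15}$$

Let $\mathcal W_0$ be the finite set of mixtures with at most three atoms, located among $H+1$ equally spaced prices, whose masses are multiples of $1/H$. Carathéodory's theorem in the plane, followed by rounding, gives $U^*:=\max_{\mathcal W_0}U\ge(nJ^D-C)/H$.

Stage $k<K$ has length $m_k$; these stages fit in the horizon for large $n$. Divide the price range into $\kappa=\lceil b_k^{1/3}\rceil$ equal cells. For each cell choose a member of $\mathcal W_{k-1}$ that gives it the most mass, and play the average of these $\kappa$ mixtures. Write $w(i)$ for the mass of cell $i$. The time $d_i$ spent in that cell satisfies $d_i\ge m_kw(i)/\kappa$ for every $w\in\mathcal W_{k-1}$.

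On each cell with $d_i>0$, let $\widehat\mu$ be the observed demand rate, capped at $\overline\mu$. Apply Lemma 3 with $d=\overline\mu d_i$, together with the Lipschitz condition. With probability at least $1-2K/H$, on all such cells in all stages,
$$|\widehat\mu-\mu|\le C/\kappa+\sqrt{6\overline\mu\log H/d_i}.$$
Define $\widehat U$ by using $\widehat\mu$ in place of $\mu$. Each $w\in\mathcal W_{k-1}$ meets at most three cells, so on this event
$$|\widehat U(w)-U(w)|\le C/\kappa+C\sqrt{\kappa/b_k}\le e_k:=C_1b_k^{-1/3},$$
where $C_1$ is a sufficiently large constant of the class.

Let $\mathcal W_k$ retain those $w\in\mathcal W_{k-1}$ with $\widehat U(w)\ge\max_{\mathcal W_{k-1}}\widehat U-2e_k$. In stage $K$, play any member of $\mathcal W_{K-1}$. On the same event, a maximizer of $U$ is never removed, so $U\ge U^*-4e_k$ on $\mathcal W_k$. This also holds for $k=0$, because $U$ is bounded. By concavity, (15) and (14), the loss is at most $4\sum_km_ke_{k-1}+C\sqrt H\le Cm_1$.

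*Lower bound.* Let $\nu$ be the first stage longer than $m_\nu/(2K)$, and let $P_0$ be the law under $q_0$. For some $k\in\{0,\dots,K-1\}$, the event $E:=\{\nu=k+1\}$ has $P_0(E)\ge1/K$.

Divide the price range into $N:=\lceil2b_k^{1/3}\rceil$ equal cells. Let $\varphi_i$ be the symmetric tent of height one on cell $i$, and consider the models $q^{(i)}(p):=(r_0+\eta\varphi_i(p)/N)/p$.

Let $s_i$ be the fraction of stage $k+1$ spent in cell $i$. Let $R_i$ be the likelihood ratio of $q^{(i)}$ to $q_0$ for the stages before $\min\{k,\nu\}$, and let $R_i'$ be that for stage $k$. Both equal one if $k=0$. By (9) and (14), the loss averaged over $i$ is at least $c\,\eta\,m_1\Psi$, where
$$\Psi:=\mathbb E_0\Big[\mathbb 1_E\,\frac1N\sum_iR_iR_i'(1-s_i)\Big].$$
If $k=0$, then $\Psi\ge1/(2K)$. Suppose $k\ge1$.

By (10), the divergences of $P_0$ from the $N$ models, over the stages before $\min\{k,\nu\}$, sum to at most $Cm_{k-1}/N^2$. Also, $P_0(R_i<1/2)$ is at most twice the corresponding total variation distance. By the Pinsker and Jensen inequalities, the expected fraction of indices with $R_i<1/2$ is at most
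$$C\sqrt{m_{k-1}/N^3}\le C\sqrt{b_{k-1}\log H/b_k}=o(1).$$

Let $\mathcal Q$ be the set of $i$ such that $R_i\ge1/2$ and stage $k$ spends at most $m_k/N$ in cell $i$. On $E$, stage $k$ lasts at most $m_k/4$, so at most $N/4$ cells violate the second requirement. Thus $\mathbb E_0[\mathbb 1_E\,\#\mathcal Q]\ge N\,(3/(4K)-o(1))$.

Given the history before stage $k$, the set $\mathcal Q$ is fixed. The $R_i'$ are then independent with mean one, since they involve disjoint sets of times. For $i\in\mathcal Q$, (10) bounds their second moments by $H^{C\eta^2}$. This is at most $\sqrt N$ for small $\eta$, because $N\ge(H/\log H)^{2/9}$. Hence both $|\sum_{\mathcal Q}R_i'-\#\mathcal Q|$ and $\max_{\mathcal Q}R_i'$ have expectation at most $N^{3/4}$. Since $\sum_is_i\le1$,
$$\Psi\ge\frac1{2N}\,\mathbb E_0\Big[\mathbb 1_E\Big(\sum_{\mathcal Q}R_i'-\max_{\mathcal Q}R_i'\Big)\Big]\ge\frac3{8K}-o(1).$$
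So some model has loss at least $cm_1$. $\square$

## 6 Conclusion

For regular demand, the order of the minimax regret is set by the market size and the number of stages. Lipschitz conditions and arrival data do not change it. The efficiency gain from arrival data found by Avramidis (2020) can therefore affect only the constant.

Our constants are large, and we make no claim about performance in small markets. Finding the sharp constants, with and without arrival data, remains open. We have also not addressed time-varying arrival rates.

## 7 Proofs of Auxiliary Results

**Lemma 1** *Let $\Lambda$ be continuous and strictly decreasing. Then $z\mapsto z\Lambda^{-1}(z)$ is concave if and only if $1/\Lambda$ is convex.*

*Proof of Lemma 1.* By continuity it suffices to consider $p_1<p_2<p_3$ with $z_i:=\Lambda(p_i)>0$. Write $z_2=\theta z_1+(1-\theta)z_3$ and $\gamma:=\theta z_1/z_2$. Then $1/z_2=\gamma/z_1+(1-\gamma)/z_3$. The inequality $p_2z_2\ge\theta p_1z_1+(1-\theta)p_3z_3$ is the same as $p_2\ge\gamma p_1+(1-\gamma)p_3$. So revenue is concave in $z$ exactly when price is concave in $1/z$. The latter function is increasing, and its inverse is $1/\Lambda$. $\square$

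**Lemma 2** *On $\mathcal C$ we have $nJ^D=Hg^*$. With $\delta(p):=g^*-g(p)$, every policy satisfies*
$$Hg^*-J_n^\pi\le(1+\overline\mu)\,\mathbb E\int_0^H\delta(p_t)\,dt+\overline p\sqrt{\overline\mu H}.$$

*Proof of Lemma 2.* Take a feasible deterministic path with total sales $X\in(0,H]$ and sales-weighted mean price $\widetilde p$. Jensen's inequality, with weights $\mu(p_t)\,dt/X$, gives $1/\mu(\widetilde p)\le H/X$. So its revenue is $\widetilde pX\le Hg(\widetilde p)$. Conversely, posting a maximizer of $g$ until time or stock runs out earns $Hg^*$ in the relaxation.

For the second claim, let $D$ be cumulative demand. If $D_H\ge H$, then $H$ units are sold, each at a price $p\ge g(p)=g^*-\delta(p)$. Revenue is then at least $Hg^*-\int\delta(p_t)\,dD_t$.

If $D_H<H$, revenue is $\int p_t\,dD_t\ge Hg^*-\int\delta(p_t)\,dt-|M|$, where $M:=\int_0^Hp_t\,(dD_t-\mu(p_t)\,dt)$. The result follows because $\mathbb EM^2\le\overline p^{\,2}\overline\mu H$ and $\mathbb E\int\delta(p_t)\,dD_t\le\overline\mu\,\mathbb E\int\delta(p_t)\,dt$. $\square$

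**Lemma 3** *Let $\xi$ be Poisson with mean $d\mu$, where $d>0$ and $\mu\ge0$. For all $s>0$,*
$$\mathbb P\big(|\min\{\xi/d,1\}-\min\{\mu,1\}|>s\big)\le2e^{-ds^2/3}.$$

*Proof of Lemma 3.* We may assume $s<1$. If $\mu>1$, the event is $\{\xi/d<1-s\}$, whose probability increases when $\mu$ is lowered to one. So assume $\mu\le1$. Bernstein's inequality for the Poisson law then gives
$$\mathbb P(|\xi-d\mu|>ds)\le2\exp\Big(-\frac{d^2s^2}{2d\mu+2ds/3}\Big)\le2e^{-3ds^2/8}.\qquad\square$$

**Lemma 4** *On $\mathcal C$, if $0<s\le t$, then $|S(s)|\ge s\,|S(t)|/(2\rho t)$.*

*Proof of Lemma 4.* First let $t\le f^*/2$. Every $y\in S(t)$ has $1/f(y)-1/f^*\le2t/(f^*)^2$. By P2, the point $y':=y^*+\frac s{2t}(y-y^*)$ has $1/f(y')-1/f^*\le s/(f^*)^2$, so $\Delta(y')\le s$. Hence $|S(s)|\ge\frac s{2t}|S(t)|$.

Now let $t>f^*/2$. By P1, $[y^*,2y^*]\subseteq S(f^*/2)$, so $|S(f^*/2)|\ge1/\overline p\ge|Y|/\rho$. This settles the case $s\ge f^*/2$. For smaller $s$, the first paragraph gives
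$$|S(s)|\ge\frac s{f^*}\,|S(f^*/2)|\ge\frac{s\,|Y|}{2\rho t}.\qquad\square$$

## References

Agarwal, A., D. P. Foster, D. Hsu, S. M. Kakade, A. Rakhlin. 2011. Stochastic convex optimization with bandit feedback. *Advances in Neural Information Processing Systems* **24**.

Avramidis, A. N. 2020. A pricing problem with unknown arrival rate and price sensitivity. *Mathematical Methods of Operations Research* **92** 77–106. Statements and numbering here follow the manuscript version.

Babaioff, M., S. Dughmi, R. Kleinberg, A. Slivkins. 2015. Dynamic pricing with limited supply. *ACM Transactions on Economics and Computation* **3**(1).

Badanidiyuru, A., R. Kleinberg, A. Slivkins. 2018. Bandits with knapsacks. *Journal of the ACM* **65**(3).

Besbes, O., A. Zeevi. 2009. Dynamic pricing without knowing the demand function: Risk bounds and near-optimal algorithms. *Operations Research* **57** 1407–1420.

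Cai, T. T., R. Chen, Y. Zhu. 2024. Estimation and inference for minimizer and minimum of convex functions: Optimality, adaptivity and uncertainty principles. *Annals of Statistics* **52**.

Carpentier, A., C. Rouyer, A. Tsybakov, A. Akhavan. 2026. Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension. arXiv:2607.12938.

Duchi, J., F. Ruan, C. Yun. 2018. Minimax bounds on stochastic batched convex optimization. *Proceedings of Machine Learning Research* **75** 3065–3162.

Ewerhart, C. 2013. Regular type distributions in mechanism design and ρ-concavity. *Economic Theory* **53** 591–603.

Feng, Y., Z. Huang, T. Wang. 2022. Lipschitz bandits with batched feedback. arXiv:2110.09722.

Gallego, G., G. van Ryzin. 1994. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science* **40** 999–1020.

Gao, Z., Y. Han, Z. Ren, Z. Zhou. 2019. Batched multi-armed bandits problem. *Advances in Neural Information Processing Systems* **32**.

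Kleinberg, R., T. Leighton. 2003. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *Proceedings of FOCS* 594–605.

Lei, Y., S. Jasin, A. Sinha. 2014. Near-optimal bisection search for nonparametric dynamic pricing with inventory constraint. Ross School of Business Working Paper 1252.

Lepski, O. V. 1990. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* **35** 454–466.

Liu, Y., Y. Shu, T. Wang. 2024. Batched stochastic bandit for nondegenerate functions. arXiv:2405.05733.

Lyu, Z., Z. Huang. 2026. Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922.

Perchet, V., P. Rigollet, S. Chassang, E. Snowberg. 2016. Batched bandit problems. *Annals of Statistics* **44** 660–681.

Simchi-Levi, D., Y. Xu, J. Zhao. 2019. Blind network revenue management and bandits with knapsacks under limited switches. arXiv:1911.01067.

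Singla, S., Y. Wang. 2024. Bandit sequential posted pricing via half-concavity. arXiv:2312.12794.

Wang, Z., S. Deng, Y. Ye. 2014. Close the gaps: A learning-while-doing algorithm for single-product revenue management problems. *Operations Research* **62** 318–331.
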